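# A Short Proof of the Generalization Bound for In-Context Learning Under Non-I.I.D. Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Wang, and Xiang bound the in-context loss of a multi-layer Transformer whose demonstrations may be dependent. Their argument passes through gradient stability, concentration of the softmax normalizer, and a martingale theorem for stable forecasting algorithms. We show that none of these steps is needed. The inequality follows from a shift of one summation index and a recursion over the layers. It holds for every demonstration sequence, and its stability and concentration terms can be replaced by the smaller quantity $2L_{\max}/N$, where $L_{\max}$ bounds the loss and $N$ is the number of demonstrations. We also give a short proof of the accompanying random feature estimate. For $M$ Gaussian features we obtain the rate $O(M^{-1/2})$, with an explicit constant, simultaneously for all prompts.

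## Introduction

In in-context learning (ICL), a Transformer with fixed weights predicts from demonstrations placed in its prompt. These demonstrations are seldom independent. Shen, Wang, and Xiang (2026), henceforth SWX, treat this situation by replacing each layer with a dual model built from positive random features (PRFs). Their main result, Theorem 10, bounds the loss on the query by an average loss along the demonstrations plus four terms: stability, discrepancy, concentration, and kernel approximation.

The statistical part of their argument has four stages. They bound the gradient stability of the dual model, show that the softmax normalizer grows linearly, convert gradient stability into loss stability, and adapt Theorem 8 of Kuznetsov and Mohri (2018).

Our starting point is that the average in their theorem consists of *conditional expected* losses. The discrepancy already compares the query loss with such an average, uniformly over predictors. The two averages differ only in their end terms, so a two-line computation replaces all four stages.

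This paper makes two contributions.

- We prove the inequality of SWX with a smaller right-hand side and with probability one. We do not use their weak dependence assumption or their Lipschitz assumptions on the feature map and the parameters.
- We prove their kernel estimate from an identity that requires no lower bound on the approximate normalizer. For Gaussian PRFs we also make the estimate uniform over inputs. The multi-layer argument calls for this, because hidden states depend on the features.

We use no lemma of SWX. The inequality needs no outside result, and the kernel estimate needs only textbook inequalities for sums of independent variables. Appendix A contains the whole proof. Appendix B gives two examples about the meaning of the statement and is not used in the proof.

## Related Work

The dual model is due to Ren and Liu (2024). Stability was applied to ICL by Li et al. (2023), and Wang et al. (2026) combine it with a discrepancy for Transformers trained by mini-batch gradient descent. The discrepancy used here comes from Kuznetsov and Mohri (2018), who split it off in the first step of the proof of their Theorem 1. Our observation is that this step, with an index shift, already gives the statistical part of the SWX bound. The layer recursion is standard and yields the estimate in Lemma 9 of SWX. We know of no earlier proof of their theorem other than their own.

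PRFs were introduced by Choromanski et al. (2021), whose uniform approximation theorem concerns trigonometric features. Zheng, Wang, and Kong (2022) identify random feature attention with self-normalized importance sampling. Our treatment of the normalizer is a standard device from that subject (see Agapiou et al. 2017). The uniform estimate combines two other known tools: the Taylor feature map of the exponential kernel (see Cotter, Keshet, and Srebro 2011) and the control of a supremum by the norm of a Hilbert space average (see Gretton et al. 2012).

## Preliminaries

### In-Context Learning Setting

A prompt consists of demonstration blocks $\mathcal D=(X_1,\dots,X_N)$ and a query block $X_{N+1}=X_Q$, each of $L$ tokens. Their joint law is arbitrary. Write $\mathcal G_i=(X_1,\dots,X_i)$, with $\mathcal G_0$ empty. As in SWX, the conditional expected loss of a predictor $h$ is

$$
\mathcal L(h;\mathcal G_i)=\int \ell(h;z)\,P(X_{i+1}\in dz\mid \mathcal G_i),\qquad 0\le i\le N .
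$$

In particular, $\mathcal L(h;\mathcal G_N)$ is the expected loss on the query given $\mathcal D$.

The Transformer has layers $\mathcal T^{(1)},\dots,\mathcal T^{(N_L)}$. At each position, a layer forms a query vector $q\in\mathbb R^d$, together with keys $k_j\in\mathbb R^d$ and values $v_j$ for the visible positions. We absorb the usual scaling into $q$ and $k_j$. The output is $\mathrm{FFN}(f)$, where

$$
f=\sum_j\pi_jv_j,\qquad \pi_j=\frac{e^{q^\top k_j}}{\sum_s e^{q^\top k_s}},
\tag{1}
$$

and $\mathrm{FFN}(y)=W_2\,\mathrm{ReLU}(W_1y+b_1)+b_2$. Every FFN is $L_F$-Lipschitz, where $L_F$ is the largest value of $\|W_2\|\|W_1\|$ over the layers. The predictor $\mathcal A(\mathcal D)$ sends a block $z$ to the final representation of the last token of $[\mathcal D,z]$.

### The Dual Model Pipeline

Draw $\omega_1,\dots,\omega_M$ independently from $\mathcal N(0,I_d)$, independently of the prompt, and set

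$$
\phi(x)=M^{-1/2}\big(e^{\omega_m^\top x-\|x\|^2/2}\big)_{m=1}^M,\qquad \tilde K(q,k)=\phi(q)^\top\phi(k).
$$

The dual model of a layer is $q\mapsto W\phi(q)+b$. It takes one gradient step in $W$, of size $\eta$, on

$$
-\frac1{\eta D}\sum_{j\in\mathrm{demo}}(W_Fv_j)^\top\big(W\phi(k_j)+b\big).
$$

Here $y\mapsto W_Fy+b$ is the active affine piece of the FFN, and $D=\sum_j\tilde K(q,k_j)$. The step adds $D^{-1}\sum_{j\in\mathrm{demo}}W_Fv_j\phi(k_j)^\top$ to $W$, whose initial value is the same expression summed over the query tokens. The trained model therefore predicts $\mathrm{FFN}(\tilde f)$, where

$$
\tilde f=\frac{\sum_j\tilde K(q,k_j)\,v_j}{\sum_j\tilde K(q,k_j)} .
\tag{2}
$$

Demonstration tokens are updated likewise, each with its own normalizer. Thus the dual pipeline is the network obtained by using (2) in place of (1). We denote its layers by $\tilde{\mathcal T}^{(l)}$ and its predictor by $\tilde{\mathcal A}(\mathcal D)$.

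### The Bound of Shen, Wang, and Xiang

We measure a hidden state by the largest Euclidean norm of its tokens. Of the hypotheses of SWX, we keep the following.

**Assumption 1 (Boundedness and Lipschitz Continuity).** *The loss satisfies $|\ell|\le L_{\max}$ and is $L_{\mathrm{loss}}$-Lipschitz in the prediction. On the inputs that layer $l$ can receive in either network, $\mathcal T^{(l)}$ is $L_T$-Lipschitz, queries and keys have norm at most $R_{act}$, and values have norm at most $C$.*

As in Lemma 9 of SWX, $\epsilon_{kernel}$ denotes a uniform upper bound on $\|\mathcal T^{(l)}(X)-\tilde{\mathcal T}^{(l)}(X)\|$ over these inputs and all layers. Put

$$
S=\sum_{l=0}^{N_L-1}L_T^{\,l},
$$

which equals $(L_T^{N_L}-1)/(L_T-1)$ when $L_T\ne1$.

**Definition 1 (Discrepancy).** *For a hypothesis class $\mathcal F$ containing the predictors $\tilde{\mathcal A}(\mathcal D)$,*

$$
\mathrm{disc}_{\mathcal F}=\sup_{h\in\mathcal F}\Big(\mathcal L(h;\mathcal G_N)-\frac1N\sum_{i=0}^{N-1}\mathcal L(h;\mathcal G_i)\Big).
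$$

Theorem 10 of SWX asserts that, for $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\begin{aligned}
\mathcal L(\mathcal A(\mathcal D);\mathcal G_N)\le{}&\frac1N\sum_{i=1}^N\mathcal L(\tilde{\mathcal A}(\mathcal D);\mathcal G_i)+\beta_{total}+\mathrm{disc}_{\mathcal F}\\
&+\frac{2L_{\max}}{\sqrt N}\sqrt{2\log\frac2\delta}+L_{\mathrm{loss}}\,\epsilon_{kernel}\,S .
\end{aligned}
\tag{3}
$$

The stability term $\beta_{total}$ is nonnegative and proportional to a bound on the norm of the key matrix $W_K$. For the size of $\epsilon_{kernel}$, the theorem refers to their Lemma 7. That lemma bounds the error of one attention output, with probability at least $1-\delta$, by

$$
O\Big(Ce^{3R_{act}^2}\beta_{\max}\Big(\sqrt{\tfrac{\log(2NL/\delta)}{M}}+\tfrac{\log(2NL/\delta)}{M}\Big)\Big),
\tag{4}
$$

where $\beta_{\max}$ is a sub-exponential parameter of the features.

**A Note on the Definitions.** SWX defer the formulas for $\mathrm{disc}_{\mathcal F}$ and $\beta_{\max}$ to appendices that are absent from the proceedings version, and we have not seen them. Definition 1 is the discrepancy of Kuznetsov and Mohri (2018), whose theorem they adapt, with uniform weights. Our proof also applies if one inserts absolute values, takes the supremum term by term, or sums over $1\le i\le N$. For $\beta_{\max}$, we treat any finite sub-exponential parameter and also give an explicit value for Gaussian PRFs.

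## From Discrepancy to Generalization Bounds

### Generalization Bound for the Dual Pipeline

The following lemma replaces the stability analysis. It holds for all $h\in\mathcal F$ at once, so $h$ may depend on $\mathcal D$ and on the features in any way.

**Lemma 1 (Index Shift).** *If $|\ell|\le L_{\max}$, then for every $\mathcal D$ and every $h\in\mathcal F$,*

$$
\mathcal L(h;\mathcal G_N)\le\frac1N\sum_{i=1}^N\mathcal L(h;\mathcal G_i)+\mathrm{disc}_{\mathcal F}+\frac{2L_{\max}}N .
$$

### Analysis of the Random Feature Error

We next compare (1) and (2). Since $\tilde K$ is positive, $\tilde f$ is a convex combination of the values, however small its denominator may be. This gives a deterministic estimate.

**Lemma 2 (From Kernel Error to Attention Error).** *Let $\tilde K$ be any positive function, let $Z_j=\tilde K(q,k_j)e^{-q^\top k_j}$, and suppose $\|v_j\|\le C$. Then*

$$
\|f-\tilde f\|\le2C\sum_j\pi_j|Z_j-1| .
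$$

It remains to control the sample means $Z_j$.

**Lemma 3 (Random Feature Error).** *Consider inputs with $\|q\|,\|k_j\|\le R_{act}$ and $\|v_j\|\le C$, and let $\delta\in(0,1)$.*

*(a) Fix an input with at most $(N+1)L$ keys. Suppose each $\tilde K(q,k_j)$ averages $M$ i.i.d. positive unbiased estimates of $e^{q^\top k_j}$ whose centered sub-exponential norm is at most $\beta_{\max}$. Then $\|f-\tilde f\|$ is bounded by (4) with probability at least $1-\delta$.*

*(b) For Gaussian PRFs, put*

$$
a=\sqrt{4R_{act}^2+1},\qquad B=\exp\Big(2a^2+2a\sqrt{d+\log(1/\delta)}\Big).
$$

*With probability at least $1-\delta$, simultaneously for all inputs of all lengths,*

$$
\|f-\tilde f\|\le\frac{4CB}{\sqrt M}.
$$

*For one fixed input, $d$ may be replaced by $0$ in $B$.*

Part (a) is the estimate of SWX under its sub-exponential premise. Untruncated Gaussian PRFs do not meet that premise, since their kernel estimates are lognormal when $q+k\neq0$. Part (b) does without it and gives (4), uniformly, with $\beta_{\max}=B$. Appendix B.2 shows that $B$ cannot be made independent of either $d$ or $\delta$.

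## Analysis of Multi-Layer Transformers

Propagating the error through the layers and applying Lemma 1 to the whole pipeline gives the main result.

**Theorem 4 (Generalization Bound for Multi-Layer Transformers).** *Under Assumption 1, for every $\mathcal D$ and every draw of the features,*

$$
\mathcal L(\mathcal A(\mathcal D);\mathcal G_N)\le\frac1N\sum_{i=1}^N\mathcal L(\tilde{\mathcal A}(\mathcal D);\mathcal G_i)+\mathrm{disc}_{\mathcal F}+\frac{2L_{\max}}N+L_{\mathrm{loss}}\,\epsilon_{kernel}\,S .
\tag{5}
$$

*In particular, (3) holds with probability one, for all $\delta\in(0,1)$ and all $\beta_{total}\ge0$. Moreover, with probability at least $1-\delta$ over the features, one may take $\epsilon_{kernel}=4L_FCB/\sqrt M$, which satisfies (4) with $\beta_{\max}=B$.*

As in SWX, the model constant $L_F$ is absorbed in the $O(\cdot)$ of (4). Substituting this value of $\epsilon_{kernel}$ into (5) gives their Corollary 11, with $1/N$ in place of $N_L/N+1/\sqrt N$.

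**Corollary 5.** *Treat $\delta$, $d$, $L_F$ and the constants of Assumption 1 as fixed, with $L_T>1$. With probability at least $1-\delta$ over the features, for all $N$ and $\mathcal D$,*

$$
\mathcal L(\mathcal A(\mathcal D);\mathcal G_N)\le\frac1N\sum_{i=1}^N\mathcal L(\tilde{\mathcal A}(\mathcal D);\mathcal G_i)+\mathrm{disc}_{\mathcal F}+O\Big(\frac1N\Big)+O\Big(\frac{L_T^{N_L}}{\sqrt M}\Big).
$$

**A Note on the Average Loss.** SWX call the first term on the right of (3) the empirical loss. They define it, after their Theorem 5, through conditional expectations, and we have followed that definition. The term $1/N$ is therefore not a rate for estimating the query loss from observed losses. If the observed average $\frac1N\sum_i\ell(\tilde{\mathcal A}(\mathcal D);X_i)$ is substituted, (3) becomes false (Appendix B.1).

## Conclusion

The non-i.i.d. bound of SWX follows from the definition of the discrepancy, the boundedness of the loss, and the Lipschitz continuity of the loss and the layers. The discrepancy accounts for all dependence among the demonstrations, so stability and martingale arguments can be omitted. Concentration is needed only for the random features, which are independent by construction.

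## References

Agapiou, S.; Papaspiliopoulos, O.; Sanz-Alonso, D.; and Stuart, A. M. 2017. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3). arXiv:1511.06196.

Choromanski, K.; Likhosherstov, V.; Dohan, D.; et al. 2021. Rethinking attention with Performers. In *International Conference on Learning Representations*.

Cotter, A.; Keshet, J.; and Srebro, N. 2011. Explicit approximations of the Gaussian kernel. arXiv:1109.4603.

de la Peña, V. H.; and Giné, E. 1999. *Decoupling: From Dependence to Independence*. Springer.

Gretton, A.; Borgwardt, K. M.; Rasch, M. J.; Schölkopf, B.; and Smola, A. 2012. A kernel two-sample test. *Journal of Machine Learning Research*, 13: 723–773.

Kuznetsov, V.; and Mohri, M. 2018. Theory and algorithms for forecasting time series. arXiv:1803.05814.

Li, Y.; Ildiz, M. E.; Papailiopoulos, D.; and Oymak, S. 2023. Transformers as algorithms: Generalization and stability in in-context learning. In *International Conference on Machine Learning*, 19565–19594.

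Ren, R.; and Liu, Y. 2024. Towards understanding how Transformers learn in-context through a representation learning lens. *Advances in Neural Information Processing Systems*, 37: 892–933.

Shen, Q.; Wang, Y.; and Xiang, J. 2026. Towards understanding in-context learning of Transformers under non-i.i.d. scenarios. Conference proceedings version.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Wang, Y.; Zhou, Y.; Fu, S.; Chen, Y.; Jing, Y.; Rutkowski, L.; and Tao, D. 2026. Towards a theoretical understanding of in-context learning: Stability and non-i.i.d generalisation. In *International Conference on Learning Representations*.

Zheng, L.; Wang, C.; and Kong, L. 2022. Linear complexity randomized self-attention mechanism. In *International Conference on Machine Learning*. arXiv:2204.04667.

## Appendix A: Proofs

Sections A.1 and A.4 prove (5) and (3). Sections A.2 and A.3 are needed only for the size of $\epsilon_{kernel}$.

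### A.1 Proof of Lemma 1

Write $r_i=\mathcal L(h;\mathcal G_i)$. By Definition 1,

$$
r_N-\mathrm{disc}_{\mathcal F}\le\frac1N\sum_{i=0}^{N-1}r_i=\frac1N\sum_{i=1}^{N}r_i+\frac{r_0-r_N}{N},
$$

and $r_0-r_N\le2L_{\max}$. ∎

### A.2 Proof of Lemma 2

Equation (2) says that $\sum_j\pi_jZ_j(v_j-\tilde f)=0$. Subtracting this from $f-\tilde f=\sum_j\pi_j(v_j-\tilde f)$ gives

$$
f-\tilde f=\sum_j\pi_j(1-Z_j)(v_j-\tilde f).
$$

Since $\tilde f$ is a convex combination of the values, $\|v_j-\tilde f\|\le2C$. ∎

The conclusion also holds if the dual model keeps the exact softmax normalizer, because then $f-\tilde f=\sum_j\pi_j(1-Z_j)v_j$.

### A.3 Proof of Lemma 3

**(a)** Bernstein's inequality (Vershynin 2018, Section 2.8) states the following, with an absolute constant $c$. An average of $M$ independent centered variables of sub-exponential norm at most $\beta_{\max}$ exceeds $c\beta_{\max}(\sqrt{t/M}+t/M)$ in absolute value with probability at most $2e^{-t}$.

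Apply it to each of the at most $2NL$ keys, with $t=\log(4NL/\delta)\le2\log(2NL/\delta)$. Since $e^{-q^\top k_j}\le e^{R_{act}^2}$, with probability at least $1-\delta$,

$$
\max_j|Z_j-1|\le c\,e^{R_{act}^2}\beta_{\max}\big(\sqrt{t/M}+t/M\big).
$$

Lemma 2 gives (4).

**(b)** We use the standard moment bound for the mean $\bar Y$ of i.i.d. vectors $Y_1,\dots,Y_M$ in a separable Hilbert space:

$$
\|\bar Y-\mathbb EY_1\|_{L^p}\le2\sqrt{p/M}\,\|Y_1\|_{L^p},\qquad p\ge2.
\tag{6}
$$

Indeed, symmetrization with random signs $\sigma_m$ costs a factor $2$. The Khintchine–Kahane inequality gives $\|\sum_m\sigma_my_m\|_{L^p}\le\sqrt{p}\,(\sum_m\|y_m\|^2)^{1/2}$ for fixed $y_m$ (de la Peña and Giné 1999). The triangle inequality in $L^{p/2}$ then yields (6).

For Gaussian PRFs, $Z_j=Z(q+k_j)$, where

$$
Z(u)=\frac1M\sum_{m=1}^Me^{\omega_m^\top u-\|u\|^2/2}.
$$

By Lemma 2, it suffices to show that $\rho=\sup_{\|u\|\le2R_{act}}|Z(u)-1|$ is at most $2B/\sqrt M$ with probability at least $1-\delta$.

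Let $\psi(x)=(x^\alpha/\sqrt{\alpha!})_{\alpha\in\mathbb N_0^d}$, a square-summable sequence. The exponential series gives $\langle\psi(x),\psi(y)\rangle=e^{x^\top y}$, and hence $\|\psi(x)\|=e^{\|x\|^2/2}$. Fix $p\ge2$ and put $Y_m=\psi(\omega_m/\sqrt{2p})$. Since $\mathbb Ee^{\omega_1^\top u}=e^{\|u\|^2/2}$,

$$
Z(u)-1=e^{-\|u\|^2/2}\big\langle\bar Y-\mathbb EY_1,\ \psi(\sqrt{2p}\,u)\big\rangle .
$$

By Cauchy–Schwarz, $\rho\le e^{4pR_{act}^2}\|\bar Y-\mathbb EY_1\|$. Also $\mathbb E\|Y_1\|^p=\mathbb Ee^{\|\omega_1\|^2/4}=2^{d/2}\le e^d$. Using (6) and $\sqrt p\le e^p$, we get

$$
\|\rho\|_{L^p}\le\frac{2}{\sqrt M}\,e^{pa^2+d/p}.
\tag{7}
$$

Let $\Lambda=d+\log(1/\delta)$. By Markov's inequality, $\rho\le2M^{-1/2}e^{pa^2+\Lambda/p}$ with probability at least $1-\delta$. For $p=2+\sqrt\Lambda/a$, the exponent is at most $2a^2+2a\sqrt\Lambda=\log B$, as required.

For a fixed input, apply (6) instead to the scalars $e^{\omega_m^\top u-\|u\|^2/2}$ with $u=q+k_j$. Their $L^p$ norm is $e^{(p-1)\|u\|^2/2}\le e^{4pR_{act}^2}$. Thus $\sum_j\pi_j|Z_j-1|$ satisfies (7) with $d=0$, and we conclude as before. ∎

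### A.4 Proof of Theorem 4

Run both networks on $[\mathcal D,z]$. Let $X^{(l)}$ and $\tilde X^{(l)}$ be their hidden states, and let $e_l=\|X^{(l)}-\tilde X^{(l)}\|$. Then $e_0=0$ and

$$
\begin{aligned}
e_l&\le\|\mathcal T^{(l)}(X^{(l-1)})-\mathcal T^{(l)}(\tilde X^{(l-1)})\|+\|\mathcal T^{(l)}(\tilde X^{(l-1)})-\tilde{\mathcal T}^{(l)}(\tilde X^{(l-1)})\|\\
&\le L_Te_{l-1}+\epsilon_{kernel}.
\end{aligned}
$$

Hence $e_{N_L}\le\epsilon_{kernel}S$, and

$$
\ell(\mathcal A(\mathcal D);z)\le\ell(\tilde{\mathcal A}(\mathcal D);z)+L_{\mathrm{loss}}\,\epsilon_{kernel}\,S .
$$

Integrate over the query $z$ given $\mathcal D$, and apply Lemma 1 to $h=\tilde{\mathcal A}(\mathcal D)$. This proves (5). Inequality (3) follows because $\beta_{total}\ge0$, $1/N\le1/\sqrt N$, and $2\log(2/\delta)>1$.

Finally, the error of a layer at any position is at most $L_F\|f-\tilde f\|$. On the event of Lemma 3(b), this is at most $4L_FCB/\sqrt M$ for every layer and every input, including inputs that depend on the features. This value satisfies (4) with $\beta_{\max}=B$, since $\log(2NL/\delta)\ge\log2$. ∎

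## Appendix B: Two Examples

### B.1 Observed Losses Cannot Replace Conditional Losses

Take one layer, $L=1$, $W_Q=W_K=0$, $W_V=W_1=W_2=I$, and zero biases. Let the tokens be i.i.d. and uniform on the standard basis of $\mathbb R^{2N}$. On a query $x$, both networks output

$$
\hat y=\frac{X_1+\dots+X_N+x}{N+1}.
$$

Use the bounded Lipschitz loss $\min\{1,\max\{0,\,2-(N+1)\hat y^\top x\}\}$. It equals $0$ if $x$ occurs among the demonstrations and $1$ otherwise. The observed average is therefore $0$, while the expected query loss is at least $1/2$.

All exponentiated attention scores equal $1$, so the weak dependence assumption of SWX holds. We have $\mathrm{disc}_{\mathcal F}=0$, and we may take $\epsilon_{kernel}=\beta_{total}=0$ because $W_Q=W_K=0$. For $N=64$ and $\delta=1/2$, the remaining term of (3) is less than $0.42$. So (3), with the observed average substituted, fails for every $\mathcal D$.

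### B.2 The Feature Constant Must Depend on $d$ and $\delta$

Take a unit query $q$, keys $\pm q$, and values $\pm1$. With $Z$ as in A.3,

$$
f=\tanh1,\qquad\tilde f=\tanh\big(1+\tfrac12\log Z(2q)\big).
$$

If $d>M$, choose $q$ orthogonal to every $\omega_m$. Then $Z(2q)=e^{-2}$ and $\tilde f=0$. Hence no bound that is uniform over inputs and independent of $d$ can tend to zero as $M\to\infty$.

Now fix $q$ and let $M\ge2$. The event $\omega_1^\top q\ge2+\frac12\log M$ has probability at least $e^{-c\log^2M}$ for an absolute constant $c$. On this event $Z(2q)\ge e^2$, so $\tilde f-f\ge\tanh2-\tanh1$. For $\delta=\frac12e^{-c\log^2M}$ and constant $\beta_{\max}$, however, (4) tends to zero. Thus, for Gaussian PRFs, (4) cannot hold with $\beta_{\max}$ independent of both $\delta$ and $M$.
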